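\documentclass{amsart}
\usepackage{bm,amssymb,mathtools,booktabs,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{nts}[thm]{Notation}
\newtheorem{dfn}[thm]{Definition}
\numberwithin{equation}{section}

\DeclarePairedDelimiter\size\lvert\rvert
\newcommand{\KK}{\bm{K}}
\newcommand{\NN}{\bm{N}}
\newcommand{\XX}{\bm{X}}
\newcommand{\DD}{\bm{\Delta}}
\newcommand{\BB}{\mathfrak{B}}
\newcommand{\PP}{\mathfrak{P}}
\newcommand{\II}{\mathfrak{I}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[On pseudo-intents of random contexts]{On pseudo-intents of random formal contexts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{68T30 (06B99, 05C80, 60C05)}

\begin{abstract}
\noindent
The number of pseudo-intents of a formal context is the least size of a basis for its implications.
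We determine this number asymptotically for random contexts of constant density whose numbers of objects and attributes are polynomially related.
It exceeds the number of concepts by a power of the number of attributes, and the exponent is an explicit positive function that oscillates.
For contexts with \(n\) objects and attributes in a fixed proportion and with arbitrary density, we determine its logarithm up to a factor \(1+o(1)\) and an additive \(O(\log n)\).
A phase transition occurs when the density of blanks has order \(\sqrt{(\log n)/n}\).
\end{abstract}

\maketitle

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}
\noindent
How many implications are needed to describe a typical formal context?
Formal concept analysis offers two summaries of a data table: the \emph{concept lattice} and the \emph{canonical basis} of Guigues and Duquenne~\cite{GD86}.
The latter has one implication for each \emph{pseudo-intent}, and no basis has fewer.
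In the language of logic, we are asking for the least number of distinct bodies in a definite Horn formula for the closure system generated by the rows.
Kuznetsov~\cite{Kuz04} showed that this number can be exponential and is \#P-hard to compute.
Even recognizing one pseudo-intent is coNP-complete~\cite{BK10}.

The average size of the lattice is now well understood for constant density.
Sakurai~\cite{Sak21} proved a superpolynomial lower bound, and Bodini~\cite{Bod26} recently obtained an asymptotic equivalent together with concentration.
Much less is known about the basis.
Kahn and Bazin~\cite{KB18} derived a quasi-polynomial upper bound from results of David, Lhote, Mary, and Rioult~\cite{DLMR15} on minimal transversals.
They noted that their method gives no lower bound, and they proposed the average number of pseudo-intents as a problem.
A correlation between the numbers of concepts and pseudo-intents of random contexts has been studied experimentally by Borchmann and Hanika~\cite{BH16}.

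Our main result (Theorem~\ref{thm:main}) solves the problem for constant density and polynomially related numbers of objects and attributes.
The number of pseudo-intents is concentrated around an explicit sum (Proposition~\ref{prop:avg}), and it is \emph{polynomially larger} than the number of concepts.
For a uniformly random context on \(n\) elements, with high probability,
\[
  \frac{\text{number of pseudo-intents}}{\text{number of concepts}} = n^{\gamma_n+o(1)},
  \qquad 0.171<\gamma_n\le\log_2(1+e^{-2})=0.183\dotsm,
\]
where \((\gamma_n)\) is an explicit sequence with no limit (Corollary~\ref{cor:half}).
Thus even the smallest basis of a typical context is a longer list than its whole concept lattice.

We then fix the proportion of objects and let the density \(q\) depend on \(n\) arbitrarily.
Theorem~\ref{thm:all} gives the logarithm of the number of pseudo-intents up to a factor \(1+o(1)\) and an additive \(O(\log n)\).
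The comparison with the lattice is reversed for \(q=1-n^{-\theta}\) with \(0<\theta<1\), and there is a phase transition at \(\theta=1/2\) (Corollary~\ref{cor:phase}).
As a by-product, the canonical basis of these contexts is computed in output-polynomial time with high probability, whatever the density (Corollary~\ref{cor:alg}).
By a theorem of Babin~\cite[Corollary~7.5]{Bab26}, this is impossible in the worst case unless \(\mathrm{P}=\mathrm{NP}\).

\section{Preliminaries}
\subsection{Formal concept analysis}
Our terminology follows Ganter and Wille~\cite{GW99}.
Let \(K=(G,M,I)\) be a finite context, where \(I\subseteq G\times M\).
An object \(i\in G\) \emph{has} an attribute \(x\in M\) if \((i,x)\in I\).
Otherwise \(i\) \emph{lacks} \(x\), and the cross table has a \emph{blank} in row \(i\) and column \(x\).
For \(B\subseteq M\), let \(B'\) be the set of objects having all of \(B\), and define \(A'\) for \(A\subseteq G\) dually.
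The set \(B\) is \emph{closed}, or an \emph{intent}, if \(B''=B\).
Intersections of intents are intents.
The concepts are the pairs \((B',B)\) with \(B\) an intent, and they form the set \(\BB(K)\).

A set \(P\subseteq M\) is a \emph{pseudo-intent} if it is not closed and \(Q''\subseteq P\) for every pseudo-intent \(Q\subsetneq P\).
The implications \(P\to P''\) form the canonical basis.
We write \(\PP(K)\) for the set of pseudo-intents and \(\PP_0(K)\) for the set of inclusion-minimal ones, which were studied by Distel~\cite{Dis10}.
A set \(P\) is a minimal pseudo-intent if and only if it is not closed while \(P\setminus\{x\}\) is closed for every \(x\in P\).

We say that \(S\) \emph{generates} \(B\) if \(S\subseteq B\) and \(S'=B'\).
A set \(S\) is a \emph{key} if for each \(x\in S\) some object, called a \emph{witness} for \(x\), lacks \(x\) and has all of \(S\setminus\{x\}\).
Every set is generated by a key, namely by any minimal generator.
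For \(y\in M\setminus S\), the key \(S\) is \emph{\(y\)-irredundant} if all the witnesses can be chosen to lack \(y\).
Let \(\II(K)\) be the set of pairs \((y,S)\) with \(S\) being \(y\)-irredundant.
We often omit \(K\) from the notation.

The following facts are standard (compare \cite[\S2.3]{GW99}), and we include their short proofs.

\begin{lem}\label{lem:basic}
Let \(P\) be a pseudo-intent.
\begin{enumerate}
\item[(a)] Every non-closed set \(X\) includes a pseudo-intent \(Q\) with \(Q''\not\subseteq X\).
\item[(b)] The set \(P\cap\{i\}'\) is closed for every object \(i\notin P'\).
\item[(c)] A generator of \(P\) generates no other pseudo-intent.
\item[(d)] Some generator of \(P\) is \(y\)-irredundant for some \(y\). Hence \(\size{\PP}\le\size{\II}\).
\end{enumerate}
\end{lem}
\begin{proof}
(a) If no proper subset of \(X\) serves as \(Q\), then \(X\) is a pseudo-intent and serves itself.

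(b) A pseudo-intent \(Q\subseteq P\cap\{i\}'\) is a proper subset of \(P\), so \(Q''\subseteq P\cap\{i\}'\). Now apply (a).

(c) Suppose that \(S\) generates \(P\) and another pseudo-intent \(\tilde P\).
They have the same closure, so neither includes the other.
Then \(P\cap\tilde P\) is closed by (a), and \(P''=S''\subseteq P\), which is absurd.

(d) Take \(y\in P''\setminus P\) and a minimal \(S\subseteq P\) with \(y\in S''\).
By minimality, \(S\) is \(y\)-irredundant.
An object \(i\in S'\setminus P'\) would give \(y\in S''\subseteq P\cap\{i\}'\) by (b), so \(S'=P'\).
\end{proof}

\subsection{Asymptotic analysis}
Logarithms are natural, and \(\log^+t=\max\{\log t,0\}\).
The letter \(c\) in an estimate is a positive constant that may change from line to line, and estimates are claimed for sufficiently large contexts.
An event holds \emph{with high probability} if its probability tends to one.
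For a binomial or Poisson variable \(\bm\xi\) with mean \(\nu\), we use the Chernoff bounds \cite[\S2.1]{JLR00}
\[
  \Pr\{\size{\bm\xi-\nu}\ge t\}\le 2e^{-t^2/(2\nu+t)}\quad(t>0),
  \qquad
  \Pr\{\bm\xi\ge t\}\le e^{-t}\quad(t\ge7\nu).
\]

\section{Random contexts}
We use two closely related models. The second is that of Sakurai~\cite[\S3]{Sak21}.

\begin{dfn}
Let \(0<p,q<1\).
We write \(\KK\sim\kappa_{g\times m,q}\) if \(\KK\) has \(g\) objects and \(m\) attributes, and the entries of its cross table are independently crosses with probability \(q\), the \emph{density}.
We write \(\KK\sim\kappa_{n,p,q}\) if each of \(n\) elements first becomes an object with probability \(p\) and an attribute otherwise, independently, and the table is then filled in the same way.
\end{dfn}

Conditioning the second model on its set of objects gives the first.

\begin{nts}
Throughout, \(s=1-q\), \(r=q/s\), and \(\lambda=\log(1/q)\). Note that \(\lambda\ge s\).
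A set \(P\subseteq M\) has \emph{type} \((a,b)\) if \(\size{P'}=a\) and \(\size P=b\).
When \(P\) is given and \(\emptyset\ne Z\subseteq P\), we let \(\mu(Z)\) be the number of objects \(i\) with \(P\setminus\{i\}'=Z\), and we call \(Z\) a \emph{gap} of \(P\) if \(\mu(Z)>0\).
A subset of \(P\) generates \(P\) if and only if it meets every inclusion-minimal gap.
\end{nts}

\section{Average number of minimal pseudo-intents}
Minimal pseudo-intents are described without recursion, so their average number has an exact formula, analogous to the one for concepts in \cite[Proposition~4.1]{Sak21}.
The next section shows that the other pseudo-intents are negligible for constant density.

\begin{prop}\label{prop:avg}
If \(\KK\sim\kappa_{g\times m,q}\), then
\begin{multline*}
  E\size{\PP_0(\KK)}
  =\sum\binom mb\binom{g}{a\;d\;\mu_1\,\dotsm\,\mu_b}
   q^{ab}(sq^{b-1})^{\mu_1+\dotsb+\mu_b}(1-q^b-bsq^{b-1})^d\\
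  \times\biggl[\Bigl(1-q^a+q^a\prod_{j=1}^b(1-q^{\mu_j})\Bigr)^{m-b}-(1-q^a)^{m-b}\biggr],
\end{multline*}
where the sum runs over the integers \(0\le b\le m\), \(a,d\ge0\), and \(\mu_1,\dotsc,\mu_b\ge1\) with \(a+d+\mu_1+\dotsb+\mu_b=g\), and \(0^0=1\).
\end{prop}
\begin{proof}
Fix \(P=\{x_1,\dotsc,x_b\}\) and expose its columns.
Apart from \(\binom mb\), the factors on the first line give the probability that \(\size{P'}=a\) and \(\mu(\{x_j\})=\mu_j\) for all \(j\).
We have \(x_j\notin(P\setminus\{x_j\})''\) if and only if \(\mu_j\ge1\).
An attribute outside \(P\) avoids all the closures \((P\setminus\{x_j\})''\) in two disjoint ways.
Either it has a blank in \(P'\), with probability \(1-q^a\), or it has none there but has a blank among the \(\mu_j\) witnesses of each \(x_j\), with probability \(q^a\prod_j(1-q^{\mu_j})\).
The columns are independent, and \(P\) is non-closed exactly when the second way occurs at least once.
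\end{proof}

\section{Asymptotics for constant density}
In this section \(q\) is fixed.
For \(\omega>0\), \(\zeta\le1\), and \(t>0\), define
\begin{gather*}
  f(\omega,\zeta)=-\zeta\log\omega-(1-\zeta)\log(1-\zeta)-\zeta-\omega,\\
  F(\omega)=\max_{0\le\zeta\le\min\{1,\,\omega/r\}}f(\omega,\zeta),
  \qquad
  \gamma(t)=\frac1\lambda\max_{j\in\mathbb Z}F(tq^j).
\end{gather*}
Clearly \(\gamma(qt)=\gamma(t)\).
We shall see that \(\gamma\) is positive, continuous, and not constant.

\begin{thm}\label{thm:main}
Fix \(0<q<1\), and let \(\KK\sim\kappa_{g\times m,q}\), where \(m\to\infty\) and \(\log g/\log m\) stays between two positive constants.
Set
\[
  \alpha=\frac{\log m}\lambda,\qquad\beta=\frac{\log g}\lambda,\qquad
  W=m^\beta\Bigl(\frac e\alpha\Bigr)^\alpha\Bigl(\frac e\beta\Bigr)^\beta.
\]
\begin{enumerate}
\item[(a)] We have \(E\size{\BB(\KK)}=Wm^{o(1)}\) and \(E\size{\PP(\KK)}=Wm^{\gamma(g/\alpha)+o(1)}\). With high probability,
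\[
  \size{\PP(\KK)}=m^{\gamma(g/\alpha)+o(1)}\,\size{\BB(\KK)}.
\]
\item[(b)] We have \(E\size{\PP(\KK)}=(1+o(1))E\size{\PP_0(\KK)}\). With high probability, both \(\size{\PP(\KK)}\) and \(\size{\PP_0(\KK)}\) equal \((1+o(1))E\size{\PP_0(\KK)}\).
\end{enumerate}
\end{thm}

The estimate for concepts is included for comparison only.
Bodini~\cite[Theorems~5.1 and~5.8]{Bod26} proves sharper ones when \(g\) has the order of a fixed power of \(m\).

\begin{cor}\label{cor:half}
Fix \(0<p,q<1\), let \(\KK\sim\kappa_{n,p,q}\), and set \(\gamma_n=\gamma(\lambda pn/\log n)\).
Then \(E\size{\PP}=n^{\gamma_n+o(1)}E\size{\BB}\), and \(\size{\PP}=n^{\gamma_n+o(1)}\size{\BB}\) with high probability.
The sequence \((\gamma_n)\) does not converge.
If \(p=q=1/2\), then \(0.171<\gamma_n\le\log_2(1+e^{-2})\).
\end{cor}

To a type \((a,b)\) we attach the numbers
\[
  z=\alpha-a\qquad\text{and}\qquad w=gq^b,
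\]
and we let \(\NN_{a,b}\) be the number of sets of that type.
We also put \(\ell=\log^2\alpha\).

Here is the idea behind the exponent.
A set \(P\) with large \(z\) has too few objects to be closed.
Removing one attribute gains about \(w/r\) objects, which is enough to make the set closed if \(w/r\) exceeds \(z\).
The function \(f\) measures \(\NN_{a,b}\), and \(F\) maximizes it under this constraint.
The oscillation arises because \(w\) is confined to a geometric progression.
The main work, done in Lemma~\ref{lem:rare}, is to show that few pseudo-intents violate the constraint, minimal or not.

\begin{lem}\label{lem:gamma}
The function \(F\) is continuous, tends to \(0\) at \(0\), and is negative on \([1,\infty)\).
The function \(\gamma\) is positive, continuous, and not constant, and its maximum is \(\lambda^{-1}\log(1+e^{-1/s}/r)\).
\end{lem}
\begin{proof}
Let \(H(\zeta)=-\zeta\log\zeta-(1-\zeta)\log(1-\zeta)\).
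From \(\partial f/\partial\zeta=\log((1-\zeta)/\omega)\) we get
\begin{equation}\label{eq:F}
  F(\omega)=
  \begin{cases}
    H(\omega/r)-(\omega/r)(\log r+1/s)&(0<\omega\le q),\\
    -1-\log\omega&(q\le\omega\le1),\\
    -\omega&(1\le\omega).
  \end{cases}
\end{equation}
This gives the claims on \(F\) and shows that \(F\) is positive near \(0\).
Hence \(\gamma\) is positive and is locally a maximum of finitely many continuous functions.
The function \(F\) is strictly concave on \((0,q]\) and decreasing afterwards.
It has a unique maximum point, given by \(\zeta/(1-\zeta)=e^{-1/s}/r\) with \(\zeta=\omega/r\), and the value there is \(\log(1+e^{-1/s}/r)\).
So \(\gamma\) attains its maximum on one geometric progression only.
\end{proof}

\begin{lem}\label{lem:first}
Uniformly for \(\size{b-\beta}\le\ell\) and \(0\le a\le2\alpha\),
\begin{equation}\label{eq:first}
  E\NN_{a,b}=W\exp\bigl(\alpha f(w/\alpha,z/\alpha)+o(\alpha)\bigr).
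\end{equation}
Uniformly for \(b>\beta-\ell\) and \(0\le a\le\alpha\),
\begin{equation}\label{eq:crude}
  E\NN_{a,b}\le\binom mb\binom gaq^{ab}\le We^{o(\alpha)}(\alpha/w)^z.
\end{equation}
\end{lem}
\begin{proof}
We have \(E\NN_{a,b}=\binom mb\binom gaq^{ab}(1-q^b)^{g-a}\) and \(m^bw^a=m^\beta w^{-z}\).
In the first range \(w=g^{o(1)}\), so \(E\NN_{a,b}=(1+o(1))m^\beta w^{-z}e^{-w}/(a!\,b!)\).
With \(\zeta=z/\alpha\), the Stirling formula gives \(1/b!=(e/\beta)^\beta e^{o(\alpha)}\) and
\[
  1/a!=(e/\alpha)^\alpha\alpha^z\exp\bigl(-\alpha((1-\zeta)\log(1-\zeta)+\zeta)+o(\alpha)\bigr).
\]
This proves \eqref{eq:first}.
The middle term of \eqref{eq:crude} is at most \(m^\beta w^{-z}/(a!\,b!)\).
It remains to note that \(1/b!\) decreases with \(b\) and that \((1-\zeta)\log(1-\zeta)+\zeta\ge0\).
\end{proof}

Given \(0<\eps<1/2\), call a type \emph{admissible} if
\[
  z>\sqrt\alpha,\qquad b>\beta-\ell,\qquad\text{and}\qquad w>(1-\eps)rz.
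\]

\begin{lem}\label{lem:rare}
For fixed \(\eps\), the average number of pseudo-intents whose type is not admissible is at most \(We^{o(\alpha)}\).
Also \(E\size{\BB}\le We^{o(\alpha)}\).
\end{lem}
\begin{proof}
We first discard three classes of pseudo-intents, each time counting generators by means of Lemma~\ref{lem:basic}(c).
Note that \(m^\beta=g^\alpha=We^{O(\alpha\log\alpha)}\).

First, at most \(2m^{\beta-\ell}=o(W)\) pseudo-intents have a generator of size at most \(\beta-\ell\).

Second, let \(Z\) be a minimal gap of a pseudo-intent \(P\) of type \((a,b)\).
The set \(T=P\setminus Z\) is closed by Lemma~\ref{lem:basic}(b), so it is determined by \(T'\).
The minimality of \(Z\) shows that \(\size{T'}=a+\mu(Z)\) and that \(T\cup\{x\}\) generates \(P\) for any \(x\in Z\).
Hence at most \(2mg^{\alpha-\ell}=o(W)\) pseudo-intents have a minimal gap with \(\mu(Z)\le z-\ell\).

Third, a remaining pseudo-intent with \(z\le\sqrt\alpha\) is generated by a key \(S\) with \(\size S>\beta-\ell\) and \(\size{S'}\ge a_0=\lceil\alpha-\sqrt\alpha\rceil\).
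Put \(z_0=\alpha-a_0\).
To count such keys of size \(b\), take a union bound over \(a_0\) objects of \(S'\) and, if \(w<r\), also over the \(b\) witnesses.
All these objects are distinct and \(gsq^{b-1}=w/r\).
By \eqref{eq:crude}, the average number of these keys is at most
\[
  We^{o(\alpha)}(\alpha/w)^{z_0}\min\{1,w/r\}^b
  \le We^{o(\alpha)}(\alpha/r)^{z_0}\min\{1,w/r\}.
\]
The sum over \(b>\beta-\ell\) is at most \(We^{o(\alpha)}\).

An intent is determined by any generator, and only \(o(W)\) intents \(B\) have \(\size{B'}\le\alpha-\ell\).
So the same counts prove the claim on \(\BB\).

Now fix a type with \(z>\sqrt\alpha\), \(b>\beta-\ell\), and \(w\le(1-\eps)rz\).
Fix a set \(P\) of size \(b\) and condition on \(\size{P'}=a\).
If \(P\) is a pseudo-intent outside the three classes, then the following event \(\mathcal E\) occurs:
\begin{enumerate}
\item[(i)] every generator of \(P\) has more than \(\beta-\ell\) elements, and
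\item[(ii)] every minimal gap \(Z\) of \(P\) has \(\mu(Z)>z-\ell\).
\end{enumerate}
By \eqref{eq:crude} and summation over \(a\) and \(b\), it suffices to prove
\begin{equation}\label{eq:goal}
  (\alpha/w)^z\Pr(\mathcal E)\le e^{-b}.
\end{equation}
The event \(\mathcal E\) depends only on the vector \((\mu(Z))_Z\), which is multinomial with \(g-a\) trials and means \((1+o(1))wr^{-\size Z}\).
This is the law of independent Poisson variables with the same means, conditioned on having sum \(g-a\).
We may therefore treat the \(\mu(Z)\) as independent Poisson variables, at the cost of a factor \(O(\sqrt g)=e^{O(\alpha)}\).

\emph{Case 1: \(b\le\beta+\ell^2\).}
Put \(k=\lceil2\ell^2\rceil\) and choose \(t=\lfloor b/k\rfloor\) disjoint blocks of size \(k\) in \(P\).
By (i), the complement of a block in \(P\) is not a generator.
So each block includes a minimal gap \(Z\), and \(\mu(Z)>z-\ell\) by (ii).

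We bound the probability that a given \(Z\) is such a gap.
If \(\size Z=1\), then \(E\mu(Z)\le(1-\eps/2)(z-\ell)\), and the probability is at most \(e^{-cz}\).
If \(\size Z\ge2\), fix \(x\in Z\).
Minimality requires \(\mu(Z\setminus\{x\})=0\).
Given the sum \(\mu(Z)+\mu(Z\setminus\{x\})\), the first summand is binomial with success probability \(s\).
So the probability is at most \(s^{z-\ell}\le e^{-cz}\).

Different blocks involve different variables, whence
\[
  \Pr(\mathcal E)\le e^{O(\alpha)}(2^ke^{-cz})^t\le\exp(-cz\alpha/\ell^2).
\]
Since \((\alpha/w)^z\le\exp(O(z\ell^2))\), we obtain \eqref{eq:goal}.

\emph{Case 2: \(u=b-\beta>\ell^2\).}
Here \(w=q^u\).
Choosing one element from each minimal gap gives a generator, so (i) forces at least \(t=\lfloor\beta/2\rfloor\) minimal gaps.
If \(Z\) is one of them and \(x\in Z\), then \((P\setminus Z)\cup\{x\}\) is a generator, so \(\size Z\le u+\ell+1\).
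The number of such subsets of \(P\) is at most \(\min\{2^b,(b+1)^{2u}\}\le\exp(O(u\log\alpha))\).
For each of them,
\[
  E\mu(Z)=(1+o(1))q^{u-\size Z}s^{\size Z}\le2q^{-\ell-1}\max\{q,s\}^u\le e^{-cu}.
\]
A Poisson variable with mean \(\nu\le1\) exceeds \(z-\ell\) with probability at most \(\nu^{z-\ell}\).
A union bound over \(t\) distinct gaps yields
\[
  \Pr(\mathcal E)\le e^{O(\alpha)}\exp\bigl(O(tu\log\alpha)-ctu(z-\ell)\bigr)\le e^{-c\alpha uz}.
\]
Since \((\alpha/w)^z=\exp(O(uz))\), we obtain \eqref{eq:goal} again.
\end{proof}

\begin{lem}\label{lem:var}
Let \(0\le a\le2\alpha\) and \(1\le w\le\alpha\).
Let \(\XX\) count either the minimal pseudo-intents of type \((a,b)\) or the intents of type \((a,b)\).
Then \(\Var\XX\le g^{-1/3}(E\NN_{a,b})^2\).
\end{lem}
\begin{proof}
For a set \(P\) of size \(b\), put
\[
  \pi=\Pr\{\size{P'}=a\}=(1+o(1))w^ae^{-w}/a!\ge e^{-O(\alpha\log\alpha)},
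\]
and let \(\pi_0\le\pi\) be the probability that \(P\) is counted.
Call an object \emph{near} \(P\) if it lacks at most one attribute of \(P\).
This has probability \(\eta=O(\alpha^2/g)\).
Whether \(P\) is counted is decided by the rows of the objects near \(P\).
Thus
\[
  \pi_0=\sum_{R\subseteq G}\psi(R)(1-\eta)^{g-\size R},
\]
where \(\psi(R)\) is the probability that all objects of \(R\) are near \(P\) and that \(P\) is counted in the subcontext with object set \(R\).

Consider pairs \((P,\tilde P)\) of sets of size \(b\).
The proportion of pairs with \(\size{P\cap\tilde P}>b/2\) is at most \(2^b(b/m)^{b/2}\le e^{-c\alpha^2}\).
The probability that more than \(\alpha^3\) objects are near a given set is at most \(e^{-\alpha^3}\).
Both are below \(\pi^2/g\), so we may ignore these pairs and these events.
For any other pair, an object is near both sets with probability
\[
  \eta_2\le(b+1)^2q^{3b/2-2}=g^{-3/2+o(1)}.
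\]

The probability that both sets are counted and no object is near both is at most
\[
  \sum\psi(R)\psi(\tilde R)(1-2\eta+\eta_2)^{g-\size R-\size{\tilde R}}
  \le(1+g^{-1/2+o(1)})\pi_0^2,
\]
where the sum is over disjoint sets \(R,\tilde R\) of size at most \(\alpha^3\).
Here we used \(1-2\eta+\eta_2\le(1-\eta)^2(1+2\eta_2)\).

Suppose instead that both sets are counted and exactly \(j\) objects are near both, where \(1\le j\le\alpha^3\).
Given these objects and their rows, exactly \(a_1\) of the remaining objects must have all of \(P\) and exactly \(a_2\) different ones must have all of \(\tilde P\), for certain \(a_1,a_2\in[a-j,a]\).
As \(w\ge1\), this has probability at most
\[
  \frac{w^{a_1+a_2}}{a_1!\,a_2!}(1-2q^b+\eta_2)^{g-j-2a}\le2(2\alpha)^{2j}\pi^2.
\]
These cases contribute at most \(2\pi^2\sum_{j\ge1}(4\alpha^2g\eta_2)^j\le g^{-1/2+o(1)}\pi^2\).
Summing over the pairs gives \(\Var\XX\le g^{-1/2+o(1)}\binom mb^2\pi^2\), as required.
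\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put \(\Gamma=\lambda\gamma(g/\alpha)\), so that \(m^{\gamma(g/\alpha)}=e^{\alpha\Gamma}\).
By Lemma~\ref{lem:gamma} and periodicity, \(\Gamma_0=\lambda\min\gamma\) is positive, and there is \(0<\delta<1\) with \(F\le\Gamma_0/2\) outside \([\delta,1]\).

\emph{Upper bound.}
An admissible type has \(w>1\), so \(\beta-\ell<b<\beta\), and there are \(O(\alpha\ell)\) such types.
Write \(\omega=w/\alpha\) and \(\zeta=z/\alpha\).
Then \((1-\eps)\zeta\le\min\{1,\omega/r\}\) and \(\zeta\le2\omega/r\).
Since \((1-\zeta)\log(1-\zeta)+\zeta\) increases on \([0,1]\),
\[
  f(\omega,\zeta)\le f(\omega,(1-\eps)\zeta)+\eps\zeta\log(1/\omega)\le F(\omega)+\eps/r.
\]
Hence every admissible type satisfies
\begin{equation}\label{eq:adm}
  E\NN_{a,b}\le W\exp\bigl(\alpha(F(w/\alpha)+\eps/r+o(1))\bigr),
  \qquad F(w/\alpha)\le\Gamma.
\end{equation}
As \(\eps\) is arbitrary, Lemma~\ref{lem:rare} gives \(E\size{\PP}\le We^{\alpha\Gamma+o(\alpha)}\).

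\emph{Lower bound.}
Choose \(b\) such that \(\omega=w/\alpha\) has \(F(\omega)=\Gamma\), and choose \(0\le\zeta\le\min\{1,\omega/r\}\) with \(f(\omega,\zeta)=\Gamma\).
Then \(\delta\le\omega\le1\), and \(\zeta\) is bounded away from zero because \(\Gamma_0\le\zeta\log(1/\delta)\).
Take \(a=\lceil(1-\zeta)\alpha+\alpha^{2/3}\rceil\).
Then \(c\alpha\le z\le w/r-\alpha^{2/3}\), and \(E\NN_{a,b}=We^{\alpha\Gamma+o(\alpha)}\) by \eqref{eq:first}.

Condition on a given set \(P\) having this type.
For \(x\in P\), the variable \(\mu(\{x\})\) is binomial with mean \(w/r+o(1)\).
So with probability at least \(1-b\exp(-c\alpha^{1/3})\), each \(P\setminus\{x\}\) is shared by at least \(\alpha+\ell\) objects, one of which lacks \(x\).
Now expose the columns outside \(P\).
Some \(P\setminus\{x\}\) fails to be closed with probability at most \(bmq^{\alpha+\ell}=bq^\ell=o(1)\).
The set \(P\) is closed with probability \((1-q^a)^{m-b}=o(1)\), since \(mq^a=q^{-z}\to\infty\).
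Therefore \(E\size{\PP_0}\ge We^{\alpha\Gamma-o(\alpha)}\).

\emph{Concentration.}
Fix \(\eps\) so small that \(\eps/r<\min\{\Gamma_0/2,\delta/r\}\) and \(e^{\eps\alpha/r}\le g^{1/7}\).
Let \(\XX\) count the minimal pseudo-intents whose type is admissible and has \(\delta\le w/\alpha\le1\).
By Lemma~\ref{lem:basic}(b), a pseudo-intent that is not minimal contains some \(x\) with \(\mu(\{x\})=0\).
Given one of these types, this has probability at most \(b\exp(-\delta\alpha/r+o(1))\).
Lemma~\ref{lem:rare} and \eqref{eq:adm} now give
\[
  E(\size{\PP}-\XX)
  \le We^{o(\alpha)}\bigl(1+e^{\alpha(\Gamma_0/2+\eps/r)}+e^{\alpha(\Gamma+\eps/r-\delta/r)}\bigr)
  =o(E\size{\PP_0}).
\]
By Lemma~\ref{lem:var} and \eqref{eq:adm}, the standard deviation of \(\XX\) is at most
\[
  g^{-1/6}We^{\alpha(\Gamma+\eps/r+o(1))}=o(E\size{\PP_0}).
\]
Since \(\XX\le\size{\PP_0}\le\size{\PP}\), part (b) follows from the inequalities of Markov and Chebyshev.

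\emph{Concepts.}
For \(a=\lceil\alpha+\ell\rceil\) and \(b=\lfloor\beta\rfloor\), we have \(E\NN_{a,b}=We^{o(\alpha)}\), and a set of this type is closed with probability at least \(1-mq^a=1-o(1)\).
Lemmas~\ref{lem:rare} and~\ref{lem:var} thus show that \(\size{\BB}=We^{o(\alpha)}\), both on average and with high probability.
This completes (a).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:half}]
With probability at least \(1-\exp(-cn^{1/3})\) we have \(\size{g-pn}\le n^{2/3}\).
Theorem~\ref{thm:main} applies uniformly to these \(g\), and \(\gamma(g/\alpha)=\gamma_n+o(1)\) by continuity and periodicity.
The other \(g\) contribute \(o(1)\) to the averages.
Indeed, both counts are bounded by the number of keys, whose conditional mean is at most \(\sum_bn^{2b}q^{b(b-1)}=\exp(O(\log^2n))\).

The logarithm of \(\lambda pn/\log n\) tends to infinity with increments tending to zero.
So every value of \(\gamma\) is a limit point of \((\gamma_n)\).
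Finally, for \(q=1/2\), formula \eqref{eq:F} reads \(F(\omega)=H(\omega)-2\omega\) on \((0,1/2]\).
Every progression \((t2^{-j})_j\) meets \([0.08,0.16]\), and the concave function \(F\) exceeds \(0.1187>0.171\log2\) at both ends of this interval.
The upper bound comes from Lemma~\ref{lem:gamma}.
\end{proof}

\section{Asymptotics for arbitrary density}
We now let \(q\) be any function of \(n\). Define
\[
  h=\log^+(ns)+\log^+(ns^2),\qquad
  \phi(d)=\max_{0\le t\le d}t(h-\lambda t)=
  \begin{cases}
    d(h-\lambda d)&(\lambda d\le h/2),\\
    h^2/(4\lambda)&(\lambda d>h/2).
  \end{cases}
\]
The function \(\phi\) is nondecreasing and concave, and \(\phi(0)=0\).

\begin{thm}\label{thm:all}
Fix \(0<p<1\), let \(q=q_n\in(0,1)\) be arbitrary, and let \(\KK\sim\kappa_{n,p,q}\).
Let \(\DD\) be the largest number of blanks in a column of \(\KK\).
Then with high probability,
\[
  \log(1+\size{\PP(\KK)})=(1+o(1))\,\phi(\DD)+O(\log n),
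\]
and the same estimate holds for \(\log\size{\II(\KK)}\).
\end{thm}

If \(ns/\log n\to\infty\), then \(\DD\) may be replaced by \(pns\), by the Chernoff bound.

\begin{cor}\label{cor:phase}
Fix \(0<p<1\) and let \(\KK\sim\kappa_{n,p,q}\).
For fixed \(\theta\) or \(\tau\) as in Table~\ref{tbl:phase}, the ratio \(\log\size{\PP(\KK)}/\log\size{\BB(\KK)}\) converges in probability to the value shown there.
\end{cor}

\begin{table}[htbp]
\centering
\begin{tabular}{lll}
\toprule
\(1-q\)&range&limit\\
\midrule
\(n^{-\theta}\)&\(0<\theta<1/2\)&\((2-3\theta)^2/(2-2\theta)^2\)\\
\(\sqrt{\tau(\log n)/(pn)}\)&\(\tau\ge1/4\)&\(1/4\)\\
\(\sqrt{\tau(\log n)/(pn)}\)&\(0<\tau\le1/4\)&\(2\tau(1-2\tau)\)\\
\(n^{-\theta}\)&\(1/2\le\theta<1\)&\(0\)\\
\bottomrule\\
\end{tabular}
\caption{The size of the basis as a power of the size of the lattice.}
\label{tbl:phase}
\end{table}

In the last row, any method that passes through all concepts, such as Ganter's Next Closure algorithm~\cite[Chapter~2]{GW99}, takes time superpolynomial in \(n\) and the size of the basis.
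The route through proper premises, proposed by Ryssel, Distel, and Borchmann~\cite{RDB14}, avoids this.

\begin{cor}\label{cor:alg}
There is a deterministic algorithm that computes the canonical basis of every context and, under the hypotheses of Theorem~\ref{thm:all}, runs in time \(n^{O(1)}(1+\size{\PP(\KK)})^{2+o(1)}\) with high probability.
\end{cor}

In the proofs we condition on the set of objects and assume that \(g=(p+o(1))n\) and \(m=n-g\).
Given the column of an attribute \(y\) with at most \(d\) blanks, the average number of \(y\)-irredundant sets of size \(b\) is at most
\begin{equation}\label{eq:irr}
  \binom db(nsq^{b-1})^b,
\end{equation}
as one sees by choosing the witnesses and then an attribute for each of them.

The next two lemmas concern the main range
\begin{equation}\label{eq:range}
  \sqrt{\log n}\le ns,\qquad s\le\log^{-10}n,\qquad gs/2\le d\le d_1=7(ns+\log n).
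\end{equation}
Here \(h\to\infty\), \(\lambda=(1+o(1))s\), and \(\lambda d=O(ns^2)+o(1)\). Consequently,
\begin{equation}\label{eq:large}
  \text{if }\lambda d>h/2,\quad\text{then}\quad ns^2\ge1,\quad d=O(ns),\quad\text{and}\quad e^h=n^2s^3.
\end{equation}

\begin{lem}\label{lem:upper}
Assume \eqref{eq:range}.
Given the column of \(y\) with at most \(d\) blanks, the average number of \(y\)-irredundant sets is at most \(n^3e^{(1+o(1))\phi(d)}\).
\end{lem}
\begin{proof}
If \(\lambda d\le h/2\), then \(\phi(d)\ge dh/2\), so \(\binom db\le2^d=e^{o(\phi(d))}\).
Otherwise \eqref{eq:large} gives
\[
  \binom db\le(ns^2)^b\frac{O(1/s)^b}{b!}\le(ns^2)^be^{O(1/s)}=(ns^2)^be^{o(\phi(d))}.
\]
In both cases, for \(1\le b\le d\), the logarithm of \eqref{eq:irr} is at most
\[
  b(h-\lambda(b-1))+o(\phi(d))\le h+(1+o(1))\phi(d).
\]
Use \(e^h\le n^2\) and sum over \(b\).
\end{proof}

\begin{lem}\label{lem:lower}
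Assume \eqref{eq:range}.
Given the column of \(y\) with exactly \(d\) blanks, we have \(\log\size{\PP}\ge(1-o(1))\phi(d)\) with high probability, uniformly in \(d\).
\end{lem}
\begin{proof}
Let \(D\) be the set of objects lacking \(y\), and let \(C\) be the set of attributes other than \(y\) that some object of \(D\) lacks.
Put
\[
  b=\min\{d,\lfloor h/(2\lambda)\rfloor\},\qquad
  v=nsq^b\ge nse^{-h/2}=\min\{(ns)^{1/2},s^{-1/2}\}.
\]
Then \(v/\log(ns)\to\infty\), so \(e^{-cv}\) is smaller than any fixed negative power of \(ns\).
We have \(d\le(ns)^3\) and \(E\size C\le dns\), so \(\size C\le(ns)^5\) with high probability.

We construct a pseudo-intent by a random experiment.
Choose \(R\subseteq D\) of size \(b\) uniformly.
For \(i\in D\), let \(M_i\) be the set of attributes other than \(y\) that \(i\) lacks and that all objects of \(R\setminus\{i\}\) have.
Its size is binomial with mean at least \((1-p-o(1))v\).
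So with high probability,
\begin{equation}\label{eq:regular}
  \size{M_i}\ge(1-p)v/2\qquad\text{for all }i\in D.
\end{equation}
For each \(i\in R\), choose \(x_i\in M_i\) uniformly, and let \(B\) be the set of these \(b\) distinct attributes.
(The experiment fails if a choice is impossible.)
The set \(B\) is independent of the rows outside \(R\).

Let \(U\) and \(V\) be the sets of objects in \(D\setminus R\) that lack no attribute of \(B\) and exactly one attribute of \(B\), respectively.
Both are empty if \(b=d\).
If \(b<d\), then \(b\ge1/s\), and \(dq^b=O(s^{-1/2})\) by \eqref{eq:large}.
Hence \(E\size U=O(s^{-1/2})\) and \(E\size V=O(bs^{1/2})\).
In either case, with high probability,
\[
  \size U\le\min\{b,1/s\}\qquad\text{and}\qquad\size V\le b.
\]
Add to \(B\) one attribute of \(M_i\) for each \(i\in U\), and call the result \(S\).
Then \(y\in S''\), \(\size S\le2b\), and \(q^{\size S}\ge q^b/3\).
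Moreover, \(x_i\) is the only attribute of \(S\) lacked by \(i\in R\).
The sets \(S\) and \(C\) are independent of the rows outside \(D\).
So each \(x\in C\setminus S\) lies in \(S''\) with conditional probability at most \((1-sq^{\size S})^{g-d}\le e^{-cv}\), and \(S''\cap C=S\) with high probability.

The set \(S''\setminus\{y\}\) is not closed.
By Lemma~\ref{lem:basic}(a), it includes a pseudo-intent \(Q\) with \(y\in Q''\).
Each \(i\in R\) must lack some attribute of \(Q\).
This attribute lies in \(S''\cap C=S\), so it is \(x_i\).
Hence \(B\subseteq Q\cap C\subseteq S\).

Call an outcome \((R,B)\) \emph{good} if \eqref{eq:regular} holds, \(\size V\le b\), and some pseudo-intent \(Q\) satisfies \(B\subseteq Q\cap C\) and \(\size{Q\cap C}\le2b\).
We have shown that the outcome is good with high probability.
By the Markov inequality, with high probability the context is such that the outcome is good with conditional probability at least \(1/2\).
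By \eqref{eq:regular}, such a context has at least \(\frac12\binom db((1-p)v/2)^b\) good outcomes.
A given \(Q\) leaves at most \(4^b\) choices for \(B\).
A given \(B\) determines \(R\cup V\), and so leaves at most \(4^b\) choices for \(R\).
Therefore
\[
  \size{\PP}\ge\frac12\Bigl(\frac db\cdot\frac{(1-p)v}{32}\Bigr)^b.
\]
Since \(d/b\ge\max\{1,gs^2/h\}\), we have \(\log(d/b)\ge\log^+(ns^2)-o(h)\).
As \(\lambda b\le h/2\), it follows that \(\log\size{\PP}\ge b(h-\lambda b-o(h))=(1-o(1))\phi(d)\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
By Lemma~\ref{lem:basic}(d), it suffices to bound \(\size{\II}\) from above and \(\size{\PP}\) from below.
Passing to subsequences, we may assume that one of the following cases holds for all \(n\).

\emph{Case 1: \(s>\log^{-10}n\).}
Here \(h=(2+o(1))\log n\), and \(\DD\ge gs/2>h/(2\lambda)\) with high probability.
So \(\phi(\DD)=(1+o(1))\lambda^{-1}\log^2n\).
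By \eqref{eq:irr},
\[
  E\size{\II}\le n\sum_{b<n}n^{2b}q^{b(b-1)}\le n^4\exp(\lambda^{-1}\log^2n),
\]
and the Markov inequality gives the upper bound.

For the lower bound, put \(k=\lfloor\lambda^{-1}(\log n-30\log\log n)\rfloor\) and \(k_1=\lceil2\lambda^{-1}\log n\rceil\).
Both are \(O(\log^{11}n)\).
Since \(gsq^k\ge c\log^{20}n\), some set of size at most \(k\) is non-closed with probability at most \(2n^{k+1}\exp(-gsq^k)=o(1)\).
A set \(B\) of size \(k_1\) has \(B'=\emptyset\), and is thus non-closed, with probability at least \(1-1/n\).
So with high probability, at least half of the sets of size \(k_1\) include a pseudo-intent, while each pseudo-intent lies in a proportion at most \((k_1/m)^k\) of them.
Hence
\[
  \log\size{\PP}\ge k\log(m/k_1)-\log2=(1-o(1))\lambda^{-1}\log^2n-O(\log n).
\]

\emph{Case 2: \(ns<\sqrt{\log n}\).}
Put \(k=\lceil5\log n/\log\log n\rceil\).
Since \(n(ens/k)^k=o(1)\), with high probability every row and every column has at most \(k\) blanks.
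A \(y\)-irredundant set is specified by assigning to each object lacking \(y\) either nothing or an attribute that it lacks.
So \(\size{\II}\le n(k+1)^k=n^{O(1)}\).
Also \(\phi(\DD)\le kh=O(\log n)\), which settles this case.

\emph{Case 3: \(\sqrt{\log n}\le ns\) and \(s\le\log^{-10}n\).}
With high probability \(gs/2\le\DD\le d_1\).
Apply Lemma~\ref{lem:upper} to each column with at most \(d_1\) blanks, taking for \(d\) the larger of \(\lceil gs/2\rceil\) and its number of blanks.
The Markov inequality and a union bound give \(\size{\II}\le n^6e^{(1+o(1))\phi(\DD)}\) with high probability.

For the lower bound, let \(\bm\xi\) be the number of blanks in one column.
Let \(d_0\) be the largest integer with \(\Pr\{\bm\xi\ge d_0\}\ge(\log n)/n\), so that \(d_0\ge(1-o(1))gs\ge c\sqrt{\log n}\).
Fix \(0<\eps<1/2\).
For \((1+\eps)d_0\le k\le g\),
\[
  \frac{\Pr\{\bm\xi=k+1\}}{\Pr\{\bm\xi=k\}}\le\frac{gs}{qk}\le1-\frac\eps2.
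\]
Hence \(\Pr\{\bm\xi\ge(1+2\eps)d_0\}\le(1-\eps/2)^{\eps d_0-1}(\log n)/n=o(1/n)\).
By concavity, \(\phi(\DD)\le(1+2\eps)\phi(d_0)\) with high probability.

Let \(\bm J\) count the columns whose number of blanks lies in \([d_0,d_1]\).
It is binomial with mean at least \(c\log n\), so \(\bm J\ge E\bm J/2\) with high probability.
Let \(\mathcal F\) be the event \(\size{\PP}<e^{(1-\eps)\phi(d_0)}\).
Applying Lemma~\ref{lem:lower} to each column gives \(E(\bm J\bm1_{\mathcal F})=o(E\bm J)\).
Thus \(\Pr(\mathcal F)=o(1)\), and the theorem follows since \(\eps\) is arbitrary.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:phase}]
In every row of the table, \(s=n^{-\theta+o(1)}\) for some \(0<\theta<1\).
We claim that then \(\log\size{\BB}=(1+o(1))s^{-1}\log^2(ns)\) with high probability.
Put \(k=\lceil\lambda^{-1}\log(ns)\rceil\), so that \(en/k\le ns\le q^{-k}\).
At most \(2(en/k)^k\le2q^{-k^2}\) concepts have a component of size at most \(k\).
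The average number of the others is at most
\[
  \sum_{k<a,b\le n}\binom na\binom nbq^{ab}\le\sum_{k<a,b\le n}q^{ab-k(a+b)}\le n^2q^{-k^2}.
\]
Conversely, for fixed \(\eps>0\), a set of size \(b=\lfloor(1-\eps)k\rfloor\) is non-closed with probability at most \(m\exp(-gsq^b)=o(1)\).
So \(\size{\BB}\ge\frac12(m/b)^b\) with high probability, and the claim follows.

Now apply Theorem~\ref{thm:all} with \(\DD=(1+o(1))pns\).
In the four rows, \(\phi(\DD)\) is asymptotic to
\[
  \frac{(2-3\theta)^2\log^2n}{4s},\qquad
  \frac{\log^2n}{16s},\qquad
  \frac{\tau(1-2\tau)\log^2n}{2s},\qquad
  pns\log(ns),
\]
respectively. Dividing by \(s^{-1}\log^2(ns)\) gives the table.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:alg}]
Subsets of \(y\)-irredundant sets are \(y\)-irredundant, so depth-first search lists \(\II\) in time \(n^{O(1)}\size{\II}\).
We then use the classical saturation step (compare Day~\cite{Day92}).
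For each listed set \(S\), start from \(X=S\) and replace \(X\) by \(X\cup(X\cap\{i\}')''\) for objects \(i\notin S'\) until nothing changes.
The result \(\bar S\) satisfies \(S\subseteq\bar S\subseteq S''\), and \(\bar S\cap\{i\}'\) is closed for all \(i\notin S'\).

If \(\bar S\) is not closed, then Lemma~\ref{lem:basic}(a) gives a pseudo-intent \(Q\subseteq\bar S\) with \(Q''\not\subseteq\bar S\).
No object outside \(S'\) can have all of \(Q\), so \(Q''=S''\).
If \(S\) generates a pseudo-intent \(P\), then \(\bar S\subseteq P\) by Lemma~\ref{lem:basic}(b).
In that case \(\bar S\) is not closed, and the set \(Q\) just found equals \(P\) by Lemma~\ref{lem:basic}(c), so \(\bar S=P\).
By Lemma~\ref{lem:basic}(c) and (d), the pseudo-intents are therefore exactly the non-closed sets \(\bar S\) that are minimal among those with the same closure.
Comparing all pairs takes time \(n^{O(1)}\size{\II}^2\), and Theorem~\ref{thm:all} finishes the proof.
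\end{proof}

\section{Conclusions}
We asked how many implications a typical context requires.
For constant density and polynomially related numbers of objects and attributes, almost all pseudo-intents are minimal, their number is concentrated, and it exceeds the number of concepts by the factor \(m^{\gamma(g/\alpha)+o(1)}\).
For \(\KK\sim\kappa_{n,p,q}\) with fixed \(p\) and arbitrary \(q\), the quantity \(\log(1+\size{\PP(\KK)})\) is \((1+o(1))\phi(\DD)+O(\log n)\) with high probability.
In particular, for \(q=1-n^{-\theta}\), the sizes of the basis and of the lattice are polynomially related when \(0<\theta<1/2\), whereas the basis is smaller than every fixed positive power of the lattice when \(1/2\le\theta<1\).

\end{document}
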